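\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\Prob}{\mathbb{P}}

\title{Safe Rejections Are Free: A Short Proof of the ECPv2 Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained regret analysis of ECPv2, an algorithm for
maximizing a function whose Lipschitz constant is unknown. The original analysis
passes through a chain of acceptance regions and an induction on stochastic
dominance. We instead follow one candidate, the best of a list of independent
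uniform proposals: either it is evaluated, or its rejection shows that a better
point is already known. The published bound is false when the initial slope is
very close to the Lipschitz constant, and we correct its constant in that range.
Elsewhere we obtain the published constant and confidence level, with one
exception: for projected runs with a large patience parameter, we lose an explicit
factor on a bounded interval of budgets. The exception never occurs without
projection or under the recommended hyperparameters.
\end{abstract}

\section{Introduction}

Global optimization asks for the maximum of a function that can be observed only
through costly evaluations. When the function is Lipschitz, earlier evaluations can
show that a candidate is not worth its cost. LIPO and AdaLIPO \citep{MV} exploit
this by drawing uniform candidates and discarding the unpromising ones. ECP
\citep{ECP} runs the same test with a geometrically growing slope in place of the
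unknown Lipschitz constant. ECPv2 \citep{ECPv2} adds a floor on the slope, compares
only against the $m$ worst points, and measures distances after a random projection.

The main guarantee for ECPv2 is a high-probability regret bound of order
$n^{-1/d}$. Its proof tracks the whole acceptance region through each of the three
modifications, and then tracks the law of the accepted points. Both objects are
complicated, whereas the proposals themselves are independent and uniform. We work
with the proposals.

\subsection*{Contributions}
\begin{enumerate}
\item We prove the finite-time and asymptotic guarantees from three ingredients,
all established here:
\begin{itemize}
\item a \emph{count} of the proposals tested while the slope is too small;
\item a \emph{Gaussian lower tail} for one vector;
\item a \emph{coupling} that reduces the comparison with random search to one use
of the Lipschitz inequality.
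\end{itemize}
\item We show by example that the published statement needs a correction, and that
the projection step of its proof is invalid.
\item We identify the parameter range in which our bound is weaker than the
published one (Corollary~\ref{cor:published}). Under the recommended
hyperparameters we improve the published constant.
\end{enumerate}

\section{Related Work}

\citet[Proposition~12 and Corollary~13]{MV} show that LIPO stochastically dominates
Pure Random Search and deduce the rate $n^{-1/d}$, which is minimax optimal
\citep{Bull}. The analyses of ECP and ECPv2 \citep{ECP,ECPv2} build on theirs,
starting the comparison when the slope reaches the Lipschitz constant. We borrow the
idea of this burn-in period. We know of no other proof of the ECPv2 bound.

The closest precedent for our viewpoint is \citet{AVS}. They observe that pruning
with an overestimate of the Lipschitz constant removes only non-improving points,
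and they show that a growing estimate is ``harmless'' relative to random search.
They do not consider projections.

Our other tools are classical. The volume estimate by shrinking the domain toward a
maximizer appears in \citet{ZS}. The Chernoff calculation is the usual one from
proofs of the Johnson--Lindenstrauss lemma \citep{DG}. Drawing several sample
streams in advance is the stack-of-rewards construction for bandits \citep{LS}. We
use it because a fixed random projection can fail on inputs that depend on it
\citep{HW}, and the points accepted by ECPv2 do depend on it.

\section{Global Optimization of Lipschitz Functions}

Let $\X\subset\mathbb{R}^d$ be compact and convex, with non-empty interior and
diameter $D$. All norms are Euclidean.

\begin{assumption}
There is an unknown $k>0$ such that $|f(x)-f(x')|\le k\|x-x'\|$ for all
$x,x'\in\X$.
\end{assumption}

After evaluations at $x_1,\dots,x_n$, the \emph{regret} is
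$\Reg(n):=\max_{\X}f-\max_{i\le n}f(x_i)$.

\section{Background}

ECPv2 has a budget $n$ and parameters $\varepsilon_1>0$, $\tau=\tau_{n,d}>1$,
$C>1$, $m\ge1$, $\beta>1$ and $\delta\in[0,1)$. If $\delta=0$, then $\Proj$ is the
identity. Otherwise $\Proj$ is a $d'\times d$ matrix with independent
$\mathcal N(0,1/d')$ entries, drawn once, where
$d'=\lceil 8\ln(\beta n)/(\delta^2-\delta^3)\rceil$.

Given evaluated points $x_1,\dots,x_t$, let $\mathcal I_t^m$ index the
$\min\{m,t\}$ lowest values, and put
$\varepsilon^\oslash=(\max_i f(x_i)-\min_i f(x_i))/D$. A proposal $y$ passes the
test at slope $\varepsilon$ if
\begin{equation}\label{eq:test}
f(x_i)+\max\{\varepsilon,\varepsilon^\oslash\}\,
\frac{\|\Proj(y-x_i)\|}{\sqrt{1-\delta}}\ \ge\ \max_{j\le t}f(x_j)
\qquad\text{for all }i\in\mathcal I_t^m .
\end{equation}
The algorithm evaluates a first uniform proposal $x_1$, and sets
$\varepsilon=\varepsilon_1$, $h=0$ and $\bar h=1$. It then repeats the following
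steps until it has made $n$ evaluations.
\begin{enumerate}
\item Increase $h$ by one. If $h>\bar h+C$, set
$\varepsilon\gets\tau\varepsilon$ and $h\gets0$.
\item Draw a proposal $y$ uniformly from $\X$.
\item If $y$ passes~\eqref{eq:test}, evaluate it, and set
$\varepsilon\gets\max\{\tau\varepsilon,\varepsilon^\oslash\}$, $\bar h\gets h$ and
$h\gets0$.
\end{enumerate}
This is Algorithm~1 of \citet{ECPv2} with the time indices suppressed. It halts
almost surely, since continued rejections send $\varepsilon$ to infinity and the
acceptance probability to one.

Write $L:=\log_\tau(k/\varepsilon_1)$. Theorem~2 of \citet{ECPv2} asserts that, for
every $\xi\in(0,1-1/\beta^2)$,
\begin{equation}\label{eq:bound}
\Prob\left(\Reg(n)\le kD\left(\frac{\Lambda\ln(1/\xi)}{n}\right)^{1/d}\right)
\ \ge\ 1-\frac1{\beta^2}-\xi
\end{equation}
holds with $\Lambda=L$. A new proof has to deal with two problems, which Appendix~C
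exhibits.

\paragraph{Small Values of $L$:}
The assertion is false for every $L\in[0,1)\cup(1,6/5)$, even without projection.
For $L<0$ it gives no meaningful bound. The original derivation bounds a hitting
time by $\max\{\lceil L\rceil,1\}$, and later uses $L$ in its place.

\paragraph{Dependence on the Projection:}
The original proof applies a distortion bound for $n$ fixed points to the entire
acceptance region. The resulting inclusion of regions can fail for every realization
of $\Proj$. Restricting it to the evaluated points does not repair the argument,
because these points are selected using $\Proj$.

\section{Safe Proposals}

\begin{definition}[Safe Proposal]
A proposal is \emph{safe} if it is one of the first two, or if it is tested with
$\varepsilon\ge k$. Otherwise it is \emph{unsafe}.
\end{definition}

Let $b:=\max\{\lceil L\rceil-1,0\}$, the number of positive integers smaller than
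$L$, and let $B:=\lfloor b(2+Cb)\rfloor$. The following count is proved in
Appendix~B.

\begin{lemma}[Few Unsafe Proposals]\label{lem:count}
In every run, neither of the first two proposals is rejected, at most $b$ evaluated
points are unsafe, and at most $B$ proposals are unsafe.
\end{lemma}

\section{Two-Stream Coupling}

We say that $\Proj$ \emph{shrinks} a vector $v$ if
$\|\Proj v\|<\sqrt{1-\delta}\,\|v\|$. We need only one property of the projection,
proved in Appendix~A.

\begin{lemma}[Lower Tail]\label{lem:tail}
A fixed vector is shrunk with probability at most $q$, where $q:=0$ if $\delta=0$
and $q:=(\beta n)^{-2/(1-\delta)}$ otherwise.
\end{lemma}

We read safe and unsafe proposals from two separate lists, both independent of
$\Proj$. The best of the first $N$ safe proposals is then determined before the
algorithm starts. Following this point gives the next bound, proved in Appendix~B.

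\begin{proposition}[Regret Tail]\label{prop:tail}
Let $s\in(0,1]$, and let $N$ be an integer with
$1\le N\le\max\{n-b,\min\{n,2\}\}$. Then
\[
\Prob\bigl(\Reg(n)>kDs\bigr)\le(1-s^d)^N+(N+B)\,q .
\]
The last term can be omitted if $N\le2$.
\end{proposition}

\section{No-Regret Guarantees}

Both guarantees follow by choosing $N$ in Proposition~\ref{prop:tail}; see
Appendix~B.

\begin{theorem}[Asymptotic No-Regret]\label{thm:asymptotic}
Fix any $\varepsilon_1$, $C$, $m$, $\beta$ and $\delta$, and let $\tau_{n,d}$ be
fixed or bounded away from $1$. Then $\Reg(n)\to0$ in probability.
\end{theorem}

\begin{theorem}[Finite-Time Regret Bound]\label{thm:main}
Let $\Lambda\ge1+b/2$ and $\xi\in(0,1)$. Then~\eqref{eq:bound} holds whenever
\[
\delta=0,\qquad\text{or}\qquad n\le2\Lambda,\qquad\text{or}\qquad
2Cb^2\le n^2(\beta n)^{2\delta/(1-\delta)} .
\]
In the first two cases the term $1/\beta^2$ can be omitted.
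\end{theorem}

For comparison with the published statement, let $\bar L:=\max\{L,1+b/2\}$. Thus
$\bar L=L$ for $L\ge3/2$, while $\bar L=3/2$ for $1<L<3/2$ and $\bar L=1$ for
$L\le1$. In all cases $\bar L\le\max\{\lceil L\rceil,1\}$.

\begin{corollary}[Published Form]\label{cor:published}
The bound~\eqref{eq:bound} holds with $\Lambda=\bar L$, except possibly when
\begin{equation}\label{eq:window}
\delta>0,\qquad C>2(\beta n)^{2\delta/(1-\delta)},\qquad\text{and}\qquad
2\bar L<n<\sqrt{2C}\,\bar L
\end{equation}
all hold. In that case it holds with $\Lambda=\bar L\sqrt{C/2}$.
\end{corollary}

\paragraph{Discussion.}
The recommended hyperparameters are $C=1000$, $\beta=5$ and $\delta=2/3$. Since
$2(5n)^4>1000$, they never satisfy~\eqref{eq:window}. They even allow
$\Lambda=1+b/2$, which is about $L/2$ for large $L$: if $n>2\Lambda$, then $n>b$ and
$(5n)^4\ge15^4>2C$. The same value of $\Lambda$ is allowed for every tuning with
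$\delta=0$.

In the range~\eqref{eq:window} we fall short of the published claim. We obtain its
rate and confidence level, but our regret bound is larger by the factor
$(C/2)^{1/(2d)}$. This factor pays for the many proposals among which a patient
algorithm can select using $\Proj$. We do not know whether it is necessary. The
original proof does not settle the question, because of its projection step.

Table~\ref{tab:compare} lists what the coupling replaces.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{\citet{ECPv2}} & \textbf{This work}\\
\midrule
Slope floor and Worst-$m$ & two inclusions of regions & no separate argument\\
Projection & two-sided embedding, third inclusion & lower tail, proposal count\\
Meaning of the test & consistent functions, potential maximizers & Lipschitz inequality\\
Link to random search & induction on stochastic dominance & one candidate\\
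\bottomrule
\end{tabular}
\caption{The two proofs of the regret bound.}
\label{tab:compare}
\end{table}

\section{Conclusion}

A rejected safe proposal cannot beat the best known value, unless the projection
shrinks its distance to an earlier proposal. Applying this fact to a single
candidate gives the regret guarantees of ECPv2 without any description of its
acceptance regions. It remains open whether the extra factor in the
range~\eqref{eq:window} can be removed, and whether $\bar L$ can be lowered to $L$
for $6/5\le L<3/2$.

\section{Appendix A: Random Projection Guarantees}

\subsection{Proof of Lemma~\ref{lem:tail}}
\begin{proof}
Assume $\delta>0$ and $v\ne0$, since otherwise $v$ is never shrunk. The variable
$W=d'\|\Proj v\|^2/\|v\|^2$ is chi-squared with $d'$ degrees of freedom, so
$\mathbb E e^{-\theta W}=(1+2\theta)^{-d'/2}$ for $\theta>0$. Markov's inequality
with $2\theta=\delta/(1-\delta)$ gives
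\[
\Prob\bigl(W<(1-\delta)d'\bigr)\le\bigl(e^{\delta}(1-\delta)\bigr)^{d'/2}
\le e^{-\delta^2d'/4}\le(\beta n)^{-2/(1-\delta)} .\qedhere
\]
\end{proof}

\section{Appendix B: No-Regret Guarantees}

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
The first proposal is not tested, and the second passes because~\eqref{eq:test}
always holds for $t=1$. Give each later proposal the \emph{level} $g\ge1$ if
$\varepsilon$ has been updated $g$ times before its test. Then
$\varepsilon\ge\varepsilon_1\tau^g$, so unsafe proposals have levels in
$\{1,\dots,b\}$. An acceptance ends the current level, so at most $b$ of them are
evaluated.

At every test $h\le\bar h+C$, so an acceptance increases $\bar h$ by at most $C$.
Since $\bar h=1$ at level $1$, tests at level $g$ have $0\le h\le1+gC$. Within a
level the values of $h$ are distinct integers. Hence each of the first $b$ levels
contains at most $2+bC$ proposals.
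\end{proof}

\subsection{Proof of Proposition~\ref{prop:tail}}
\begin{proof}
Let $U_1,U_2,\dots$ and $V_1,V_2,\dots$ be independent uniform points of $\X$,
independent of $\Proj$. Give the algorithm the next unused $U$ when it needs a safe
proposal, and the next unused $V$ otherwise. Safety is determined before a proposal
is drawn, so the law of the run is unchanged. By Lemma~\ref{lem:count}, all of
$U_1,\dots,U_N$ are proposed. Let $Y$ be the one with the largest value of $f$,
taking the first in case of a tie.

\emph{The point $Y$ is nearly optimal.}
Let $x^\star$ maximize $f$. By convexity, the set $x^\star+s(\X-x^\star)$ lies in
$\X$. It occupies a fraction $s^d$ of the volume, and $f\ge f(x^\star)-kDs$ on it.
Hence $f(Y)\ge f(x^\star)-kDs$, except with probability at most $(1-s^d)^N$.

\emph{The algorithm does at least as well as $Y$.}
This is clear if $Y$ is evaluated, which is always the case when $N\le2$. The $N+B$
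vectors $Y-z$, for $z\in\{U_1,\dots,U_N,V_1,\dots,V_B\}$, are independent of
$\Proj$. By Lemma~\ref{lem:tail}, none is shrunk, except with probability at most
$(N+B)q$. By Lemma~\ref{lem:count}, every point evaluated before $Y$ is proposed is
one of these $z$. So if none is shrunk and the safe proposal $Y$
fails~\eqref{eq:test} at an index $i$, then
\[
\max_{j\le t}f(x_j)>f(x_i)+k\,\frac{\|\Proj(Y-x_i)\|}{\sqrt{1-\delta}}
\ge f(x_i)+k\|Y-x_i\|\ge f(Y).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asymptotic}}
\begin{proof}
The numbers $b$ and $B$ are bounded in $n$, and $q\le n^{-2}$. For fixed $s$ and
$N=n-b$, both terms in Proposition~\ref{prop:tail} tend to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $N=\lceil n/\Lambda\rceil$ and $s^d=\Lambda\ln(1/\xi)/n$. We may assume
$s\le1$, since $\Reg(n)\le kD$. Then $(1-s^d)^N\le e^{-Ns^d}\le\xi$. If
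$n\le2\Lambda$, then $N\le\min\{n,2\}$, and Proposition~\ref{prop:tail} gives the
claim.

If $n>2\Lambda$, then $n-n/\Lambda\ge2(\Lambda-1)\ge b$. Thus $N\le n-b$, and the
proposition applies again. Its last term vanishes when $\delta=0$. Otherwise,
$b\le n-2$ and the third hypothesis give
\[
N+B\le n+b+Cb^2\le\frac{n^2}{2}+Cb^2\le n^2(\beta n)^{2\delta/(1-\delta)}
=\frac{1}{\beta^2q}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:published}}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\Lambda=\bar L$. We may assume $\delta>0$ and
$n>2\bar L$. Since $b\le\bar L<n/2$, the third hypothesis follows from either
$C\le2(\beta n)^{2\delta/(1-\delta)}$ or $n\ge\sqrt{2C}\,\bar L$.
Under~\eqref{eq:window} we have $C>2$, so $\Lambda=\bar L\sqrt{C/2}$ is admissible,
and it satisfies $n\le2\Lambda$.
\end{proof}

\section{Appendix C: Counterexamples}

These examples are not used in the proofs above. In the first two, $\X=[0,1]$,
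$k=1$ and $\delta=0$.

\subsection{The Published Bound for $0\le L<1$}
Take $f(x)=-x$, $n=1$, $\varepsilon_1=\tau^{-L}$ and $\xi=e^{-u}$. With $\Lambda=L$
and small $u>0$, the event in~\eqref{eq:bound} has probability $Lu<1-e^{-u}$. So
\eqref{eq:bound} fails for large $\beta$.

\subsection{The Published Bound for $1<L<6/5$}
Take $n=3$, a small $s>0$ and $a=s^2$. Choose $\tau=(2a)^{-1/(L-1)}$ and
$\varepsilon_1=\tau^{-L}$, so that $\tau\varepsilon_1=2a$. Let $f(0)=0$, let
$f=-s-2a$ on the plateau $[s+2a,\frac12]$, let $f=-s-a$ on the plateau
$[\frac12+a,1]$, and interpolate linearly. Then $f$ is $1$-Lipschitz, and
$\Reg(3)\le s$ exactly when a point of $[0,s]$ is evaluated. There are three cases.
\begin{itemize}
\item One of $x_1,x_2$ lies on neither plateau. This has probability at most
$2(s+3a)$.
\item They lie on the same plateau. This has probability at most $1/2$. Every
proposal then passes, so $x_3\in[0,s]$ with conditional probability $s$.
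\item They lie on different plateaus. Call the left point $u$; almost surely
$u<1/2$. The slope is $2a$, so the points that pass are those of $[u+\frac12,1]$.
Thus $x_3\in[0,s]$ requires at least $\lfloor C\rfloor$ rejections, an event whose
probability tends to zero as $C\to\infty$.
\end{itemize}
For large $C$ we therefore have $\Prob(\Reg(3)\le s)\le\frac52s+7s^2$. With
$\Lambda=L$ and $\xi=e^{-3s/L}$, however, \eqref{eq:bound} claims a probability of
at least $1-e^{-3s/L}-1/\beta^2$. Since $3/L>5/2$, the claim fails for small $s$ and
large $\beta$.

\subsection{The Inclusion of Acceptance Regions}
Lemma~5 and Corollary~1 of \citet{ECPv2} state that, with probability at least
$1-1/\beta^2$, every point passing the unprojected test also
passes~\eqref{eq:test}. Let $\delta>0$, $d>d'$ and $t=2$. Suppose that
$f(x_1)<f(x_2)$, that $\X$ contains the ball of radius $r$ around $x_1$, and that
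$\varepsilon\ge(f(x_2)-f(x_1))/r$. Every realization of $\Proj$ has a kernel vector
$v$ of length $r$. The point $x_1+v$ passes the unprojected test, but it
fails~\eqref{eq:test} at $i=1$.

\end{document}
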